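\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\tv}[1]{\left\lVert#1\right\rVert_{\rm TV}}
\newcommand{\proj}{\Pi_\Omega}
\newcommand{\Ht}{\mathcal H_t}
\title{\textbf{Small shocks can sustain polarization\\ under electoral feedback}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the winner-radius bound of \citet{Mukherjee2026} can
be extended when policies are elected from a fixed slate and every
voter moves toward the winner. Without shocks, Plurality always leads
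to consensus. We show that arbitrarily small independent Gaussian
shocks can keep a large electorate polarized. Our example has a
particular voter response, two equal camps and four candidates on a
line. With high probability, Plurality and Borda both alternate between
two winners and hold the voter variance near its maximum for a time
exponential in the number of voters. We also locate the threshold for
persistent disagreement under Plurality. Suppose the response lies in
$[\eta_{\min},\eta_{\max}]\subset(0,1)$ and is $L$-Lipschitz, and the
winner radius is at most $R$. If
$(1-\eta_{\min})(1+\min\{LR,\eta_{\max}\})<1$, long-run expected
disagreement is at most a constant times the shock variance, uniformly
in the number of voters. If this quantity exceeds one, an example in
the plane rules out every such uniform bound that vanishes with the
shocks. Score with linear distance scores satisfies the bound on both
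sides of the threshold.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When voters move toward the policy they elect, winning should reinforce
itself. The winner keeps its supporters and draws others closer. We
might then expect one candidate to settle into office, and small
independent shocks to leave only a small spread of voters around its
platform.

\citet{Mukherjee2026} proves a bound on this spread. In his model a
voter at distance $d$ from the policy moves a fraction
$g(d)\in[\eta_{\min},\eta_{\max}]$ of the way toward it and receives a
shock. Suppose $g$ is $L$-Lipschitz, no voter is ever farther than $R$
from the policy, and the shocks have mean square at most $\sigma_x^2$.
If $q=1-\eta_{\min}+LR<1$, his winner-radius and finite-horizon bounds
show that the voter variance after $T$ rounds satisfies
\begin{equation}
 \E[D_T]\le q^{2T}\E[D_0]+\frac{\sigma_x^2}{1-q^2}.
 \label{eq:source}
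\end{equation}
The bound does not depend on the number of voters $n$, and it does not
use the way the policy is chosen. We ask how much of the condition
$q<1$ is needed when the policy wins an election on a fixed slate.
Without shocks, Plurality reaches consensus under no such condition.
With shocks, the answer is governed by
\begin{equation}
 Q=(1-\eta_{\min})\bigl(1+\min\{LR,\eta_{\max}\}\bigr),
 \label{eq:Q}
\end{equation}
which is always smaller than $q$.

Our first contribution is an example in which shocks reverse the
advantage of winning (Theorem~\ref{thm:line}). Two equal camps on a
line each have a main candidate, with a minor candidate on its flank.
Without shocks, the first winner stays in office and the camps merge.
With shocks, a victory moves the winner's camp closer to its flank
candidate, and the winner loses slightly more votes to its flank than
its opponent does. The main candidates therefore alternate. For a
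suitable response, the variance then stays as close as we like to its
largest possible value. For every sufficiently small positive Gaussian
shock size and all large $n$, this lasts $e^{\Omega(n)}$ rounds with
high probability. The same example works for every positional rule that
scores first place above second.

Our second contribution is the threshold for Plurality. If $Q<1$, a
bound of the form \eqref{eq:source} holds, with different constants
that are still independent of $n$ (Theorem~\ref{thm:upper}). If $Q>1$,
there is an admissible response and a planar slate of four candidates
for which disagreement stays bounded away from zero, however small the
shocks, once $n$ is large (Theorem~\ref{thm:sharp}). So the condition
$q<1$ can be weakened to $Q<1$ and no further, apart from the case
$Q=1$, which we leave open. Under Score the condition can be dropped.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:model} proves
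the upper bounds and Section~\ref{sec:examples} builds the examples.
Two appendices prove the Gaussian approximation that the examples use.

\subsection{Related Work}

\paragraph{Voters who move toward the winner.}
We take the model, the shock conditions and the identity
\eqref{eq:identity} from \citet{Mukherjee2026}. The closest earlier
convergence results are those of \citet{BenZviEtAl2021}, whose agents
move a fixed distance toward the current winner without noise. They
prove convergence for rules that minimize total distance and, on
rankings with the swap distance, for monotone scoring rules. They also
give divergent examples in the $\ell_\infty$ metric. Our argument for
Score uses the same total-distance quantity. Our argument for a fixed
number of voters tracks the winner's vote count, a standard device in
iterative voting \citep[see, e.g.,][]{MeirEtAl2010}.

\paragraph{Cycles and noise.}
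Strategic responses to polls can produce cycles while preferences stay
fixed \citep{Kloeckner2020,WeigelEtAl2026}. Our voters are sincere, and
the cycle disappears when the shocks are removed. That noise can create
periodic behavior in a mean-field system goes back to
\citet{Scheutzow1985}. Our estimate of the time a voter spends away from
the camps uses the small-noise method of \citet{FreidlinWentzell2012},
in an elementary form that we prove in full.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Spatial elections}
The policy space $\Omega\subset\R^p$ is compact and convex, with
diameter $M$. The slate consists of $K\ge2$ distinct platforms in
$\Omega$ and never changes. In round $t=0,1,\ldots$, voter $i$ is at
$x_{i,t}$ and ranks the platforms by Euclidean distance. We write $w_t$
for the winning platform. All ties go to the lowest index.

A \emph{positional rule} has weights $1=s_1\ge\cdots\ge s_K=0$. It gives
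a candidate $s_k$ points for each ballot that ranks it $k$th and elects
a candidate with the most points. Plurality has $s_2=0$, and Borda has
equally spaced weights. Under \emph{Score}, a voter gives $1-d/M$ points
to a platform at distance $d$, so the winner minimizes the mean distance
to the voters.

\subsection{Coverage and disagreement}
Let $d_{i,t}=\norm{x_{i,t}-w_t}$ and let $\bar x_t$ be the mean voter
position. The \emph{winner radius} is $R_t=\max_i d_{i,t}$, and
\emph{disagreement} is
\begin{equation}
 D_t=\min_y\frac1n\sum_i\norm{x_{i,t}-y}^2
    =\frac1{2n^2}\sum_{i,j}\norm{x_{i,t}-x_{j,t}}^2 .
 \label{eq:D}
\end{equation}
The minimum is attained at $\bar x_t$. We always have $D_t\le M^2$. On an
interval the largest possible value is $M^2/4$.

\section{Model and Analysis}
\label{sec:model}

We first show that Plurality needs no contraction condition when the
number of voters is fixed. We then give bounds that are uniform in the
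number of voters.

\subsection{Voter updates}
Fix $0<\eta_{\min}\le\eta_{\max}<1$ and $L,R>0$, and abbreviate
$\eta=\eta_{\min}$. A response $g$ is \emph{admissible} if it is
$L$-Lipschitz with values in $[\eta_{\min},\eta_{\max}]$. Voters move by
\begin{equation}
 x_{i,t+1}=\proj\{F_{w_t}(x_{i,t})+\varepsilon_{i,t}\},\qquad
 F_w(x)=x+g(\norm{x-w})(w-x).
 \label{eq:update}
\end{equation}
The Euclidean projection $\proj$ is nonexpansive, and $F_w$ maps
$\Omega$ into itself. With $\Ht$ denoting the history through the
round-$t$ election, we assume throughout that
\begin{equation}
 \E[\varepsilon_{i,t}\mid\Ht]=0,\qquad
 \frac1n\sum_i\E[\norm{\varepsilon_{i,t}}^2\mid\Ht]\le\sigma_x^2 .
 \label{eq:shocks}
\end{equation}
\emph{Gaussian shocks of size $\sigma$} are independent
$N(0,\sigma^2I)$ vectors, for which $\sigma_x^2=p\sigma^2$.

Writing $g_x=g(\norm{x-w})$, we have
\begin{equation}
 F_w(x)-F_w(y)=(1-g_x)(x-y)+(g_y-g_x)(y-w).
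 \label{eq:identity}
\end{equation}
Gaussian shocks can carry a few voters anywhere. We therefore state our
upper bound under the \emph{radius condition}
\begin{equation}
 \frac1n\sum_i\Pr(d_{i,t}>R)\le\sigma_x^2 ,
 \label{eq:radius}
\end{equation}
which holds in particular when $R_t\le R$ almost surely.

\subsection{Plurality with a fixed number of voters}

\begin{proposition}[Fixed electorate size]
\label{prop:fixed}
Let $\Delta$ be the smallest distance between two platforms. Under
Plurality with any admissible response,
\[
 \frac1T\sum_{t<T}\E[D_t]\le Cn\Bigl(\frac1T+\sigma_x^2\Bigr),
\]
where $C$ depends only on $\eta,M,K,\Delta$. With zero shocks, the
winner is eventually constant and $D_t\to0$.
\end{proposition}

\begin{proof}
Suppose a voter at $x$ votes for the winner $w$. Put $z=F_w(x)$ and let
$c$ be another platform. The function
$y\mapsto\norm{y-c}^2-\norm{y-w}^2$ is affine, nonnegative at $x$, and
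equal to $\norm{w-c}^2$ at $w$. Its value at $z$ is thus at least
$\eta\norm{w-c}^2$, so $z$ is at least $\eta\Delta/2$ from the bisector.
The voter votes for $w$ again unless its shock has norm at least
$\eta\Delta/2$. The number $b_t$ of shocks this large in round $t$
satisfies $\E[b_t]\le4n\sigma_x^2/(\eta\Delta)^2$.

If candidate $j$ has $n_{j,t}$ votes, the winner is the unique maximizer
of $Kn_{j,t}-j$. The maximum $J_t$ lies in $[0,Kn]$ and satisfies
\[
 J_{t+1}\ge J_t-Kb_t+\mathbf 1\{w_{t+1}\ne w_t\}.
\]
So the winner changes at most $Kn+K\sum_{t<T}b_t$ times in $T$ updates.
Finally, $W_t=n^{-1}\sum_i d_{i,t}^2$ is at least $D_t$, and
\eqref{eq:shocks} gives
\[
 \E[W_{t+1}]\le(1-\eta)^2\E[W_t]+\sigma_x^2+M^2\Pr(w_{t+1}\ne w_t).
\]
Summing over $t$ proves the bound. With zero shocks there are at most
$Kn$ changes, and $W_t$ decays geometrically after the last one.
\end{proof}

\subsection{A bound for electorates of any size}
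A Plurality winner is the nearest platform for its supporters. It is
therefore no farther from them than the previous winner is. The next
lemma uses this fact to track the radius and the diameter of a group of
voters together.

\begin{lemma}[Approach to the winner]
\label{lem:group}
Suppose $Q<1$ and $\epsilon>0$. There are an integer $N$ and $\tau>0$,
depending only on $\epsilon,\eta_{\min},\eta_{\max},L,R$, with the
following property. Let $G$ be a set of voters. Suppose that in each of
$N+1$ consecutive rounds, all members of $G$ are within $R$ of the
winner, and the winner is a nearest platform for some member. If their
shocks in the $N$ intervening updates have norm at most $\tau$, then in
the last round all members are within $\epsilon$ of the winner.
\end{lemma}

\begin{proof}
In a given round, let $r$ bound the diameter of $G$ and let $b$ bound
the distances from its members to $w$. Take members at $x$ and $y$.
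First label them so that $u=\norm{x-w}-\norm{y-w}\ge0$. Then $u\le r$
and $\norm{y-w}\le b-u$, so \eqref{eq:identity} bounds
$\norm{F_w(x)-F_w(y)}$ by
\[
 \Gamma_1(r,b)=(1-\eta)r+L\max_{0\le u\le r}u(b-u).
\]
Labeling them instead so that $g_x\ge g_y$ gives the bound
\[
 \Gamma_2(r,b)=\max_{\eta\le\gamma\le\eta_{\max}}
     \{(1-\gamma)r+(\gamma-\eta)b\}.
\]
After the update, all members are within $(1-\eta)b+\tau$ of $w$. Some
member is therefore at least that close to the next winner. In the next
round we may thus use the bounds
\[
 r'=\min\{2R,\ \Gamma_1+2\tau,\ \Gamma_2+2\tau\},\qquad
 b'=\min\{R,\ (1-\eta)b+\tau+r'\}.
\]
This map is continuous in $(r,b,\tau)$ and nondecreasing in $r$ and $b$.
For $\tau=0$, its iterates from $(2R,R)$ decrease to a fixed point
$(r,b)$.

Suppose $b>0$ at this fixed point, and put $\theta=r/b$. The second
equation gives $\theta\ge\eta$. From $r\le\Gamma_2$ we get
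$\gamma\theta\le\gamma-\eta$ for some $\gamma\in[\eta,\eta_{\max}]$.
Hence $\eta\le\eta_{\max}(1-\eta)$, and in particular $\eta<1/2$. From
$r\le\Gamma_1$ we get
\[
 \eta\theta\le Lb\max_{0\le v\le\theta}v(1-v)
 \le LR\,\theta\max\{1-\theta,\tfrac12\}\le LR\,\theta(1-\eta).
\]
Together these give $\eta\le(1-\eta)\min\{LR,\eta_{\max}\}$, which is
$Q\ge1$. So $b=0$. Choose $N$ such that the $N$th iterate has
$b<\epsilon$. By continuity, the same holds for some $\tau>0$.
\end{proof}

\begin{theorem}[Disagreement under Plurality and Score]
\label{thm:upper}
Let the response be admissible. Suppose either that the rule is Score,
or that the rule is Plurality, $Q<1$, and \eqref{eq:radius} holds for
all $t<T$. Then
\[
 \E[D_T]\le C(1-\eta/2)^{2T}+C\sigma_x^2 .
\]
For Score, $C$ depends only on $\eta,L,M$. For Plurality, it depends
only on these and on $\eta_{\max},R,K$.
\end{theorem}

\begin{proof}
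Let $E_t$ be the event that $\norm{\bar x_t-w_t}>\eta/(2L)$. We first
find constants $N$ and $C'$ such that
\begin{equation}
 \Pr(E_t)\le C'\sigma_x^2\qquad(N\le t<T).
 \label{eq:rare}
\end{equation}

For Plurality, apply Lemma~\ref{lem:group} with $\epsilon=\eta/(4L)$.
Call a voter exceptional if it is farther than $R$ from the winner in
one of the rounds $t-N,\ldots,t$, or has a shock of norm above $\tau$ in
an intervening update. The expected fraction of exceptional voters is
at most $(N+1+N/\tau^2)\sigma_x^2$. Suppose the fraction is below
$\min\{1/K,\epsilon/M\}$. Each winner has at least $n/K$ votes, so the
lemma applies to the remaining voters. Their distances to $w_t$ are at
most $\epsilon$, which gives $\norm{\bar x_t-w_t}\le2\epsilon$.
Markov's inequality proves \eqref{eq:rare}.

For Score, put $\bar d_t=n^{-1}\sum_i d_{i,t}$, which is at least
$\norm{\bar x_t-w_t}$. The next winner minimizes the mean distance, so
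$\bar d_{t+1}\le(1-\eta)\bar d_t+n^{-1}\sum_i\norm{\varepsilon_{i,t}}$.
Thus $\bar d_t$ is at most $(1-\eta)^tM$ plus a random variable of $L^2$
norm at most $\sigma_x/\eta$. Choose $N$ with
$(1-\eta)^NM\le\eta/(4L)$. Chebyshev's inequality proves
\eqref{eq:rare}.

Now use \eqref{eq:identity} with $y=\bar x_t$. Outside $E_t$ it gives
\[
 \norm{F_{w_t}(x_{i,t})-F_{w_t}(\bar x_t)}
 \le(1-\eta/2)\norm{x_{i,t}-\bar x_t}.
\]
Bound $D_{t+1}$ by taking $F_{w_t}(\bar x_t)\in\Omega$ as the center in
\eqref{eq:D}. Since $E_t\in\Ht$, conditions \eqref{eq:shocks} give
\[
 \E[D_{t+1}]\le(1-\eta/2)^2\E[D_t]+\sigma_x^2+M^2\Pr(E_t).
\]
Iterate from round $N$, using $D_t\le M^2$ for $t\le N$.
\end{proof}

For example, with $\eta=1/3$ the bound \eqref{eq:source} requires
$LR<1/3$, while $LR<1/2$ suffices for Plurality. With $\eta\ge1/2$ we
have $Q<1$ for all $L$ and $R$.

\section{Constructions}
\label{sec:examples}

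Both examples come from one family. We first impose alternating
policies, which makes voters with Gaussian shocks independent. We then
add flank candidates so that, with high probability, the elections
choose exactly these policies.

\subsection{Two camps under alternating policies}
\label{sec:family}
Let $p\in\{1,2\}$. Choose $\eta\in(0,1/2)$, positive lengths
$\ell_0,\ell_1$ and a width $\rho$ such that
\begin{equation}
 \eta\ell_1<\ell_0<(1-\eta)\ell_1,\qquad
 0<\rho\le\frac{a-\ell_0}2,\qquad\text{where }\
 a=\frac{\ell_0+(1-\eta)\ell_1}{2}.
 \label{eq:params}
\end{equation}
Put $g_0=\eta\ell_1/\ell_0\in(\eta,1)$. Let $g$ equal $g_0$ up to
distance $\ell_0+\rho$, equal $\eta$ from distance $\ell_1-\rho$ onward,
and decrease linearly in between. Voters at distances $\ell_0$ and
$\ell_1$ then take steps of the same length $\eta\ell_1$. With $e_1$ the
first coordinate vector, set
\[
 \Omega=[-a-\rho,a+\rho]^p,\qquad A=ae_1,\qquad
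 m_j=(a-\ell_j)e_1\quad(j=0,1).
\]
The number of voters is even, and $n/2$ of them start at each of $m_0$
and $m_1$. The main platforms are $A$ and $-A$, and $A$ has index one.
Let $B_j\subset\Omega$ be the open ball of radius $\rho$ about $m_j$.
The first coordinate is at least $\rho$ on $B_0$ and at most $-\rho$ on
$B_1$.

Impose $w_t=(-1)^tA$ and Gaussian shocks of size $\sigma$. We work in
the \emph{reflected frame}, in which all positions in round $t$ are
multiplied by $(-1)^t$. In this frame the scheduled winner is always $A$
and the previous winner is $-A$. The voters follow independent copies
of the Markov chain
\begin{equation}
 Y_{t+1}=\proj\{H(Y_t)+\sigma\xi_t\},\qquad H=-F_A,
 \label{eq:chain}
\end{equation}
where the $\xi_t$ are standard Gaussian. Put $\alpha_0=1-g_0$ and
$\alpha_1=1-\eta$. Our choice of $a$ gives
\begin{equation}
 H(m_j+z)=m_{1-j}-\alpha_jz\qquad(\norm z<\rho).
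 \label{eq:affine}
\end{equation}

Let $\lambda_t$ be the law of $Y_t$ when $Y_0$ is uniform on
$\{m_0,m_1\}$. This is the average of the voters' laws. If we applied
\eqref{eq:affine} to all displacements and omitted the projection, the
law would be
\[
 \nu_t=\tfrac12N(m_0,\sigma^2v_{0,t}I)+\tfrac12N(m_1,\sigma^2v_{1,t}I),
 \qquad v_{j,0}=0,\quad v_{1-j,t+1}=\alpha_j^2v_{j,t}+1 .
\]
Put $V=2/(1-\alpha_0^2)$. Induction gives $v_{0,t}\le V$ and
$v_{1,t}\le V-1$. The increment $v_{j,t+1}-v_{j,t}$ is a product of $t$
factors that alternate between $\alpha_0^2$ and $\alpha_1^2$, so it lies
in $[0,1]$. For $t\ge1$ we get $v_{1,t}\ge\alpha_0^2(v_{0,t}-1)+1$, and
hence
\begin{equation}
 1\le v_{j,t}\le V,\qquad
 \sqrt{\frac{v_{1,t}}{v_{0,t}}}\ \ge\
 \beta:=\sqrt{\alpha_0^2+\frac{1-\alpha_0^2}{V}}\ >\ \alpha_0 .
 \label{eq:ratio}
\end{equation}

Call a quantity \emph{negligible} if its absolute value is at most
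$e^{-c/\sigma^2}$ for all sufficiently small $\sigma$, where $c>0$
depends only on $\alpha_0$ and $\rho$. How small $\sigma$ must be may
depend on all the parameters in \eqref{eq:params}.

\begin{lemma}[Gaussian approximation at all times]
\label{lem:gauss}
The total variation distance $\sup_{t\ge0}\tv{\lambda_t-\nu_t}$ is
negligible.
\end{lemma}

The proof is in Appendix~\ref{app:gauss}. The statement covers times so
long that each voter has changed camps many times. By \eqref{eq:ratio},
the $j$th component of $\nu_t$ also has negligible mass outside $B_j$,
uniformly in $t$.

\subsection{The incumbent loses more votes to its flank}
\label{sec:flank}
The incumbent's camp is closer to its platform than the challenger's
camp is, by the factor $\alpha_0$. By \eqref{eq:ratio}, its standard
deviation is not reduced in the same proportion. So more of its tail
crosses a boundary placed just beyond the platform. We use the flank
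candidates to create this boundary.

Fix $\omega\in(0,1)$, depending only on $\alpha_0$, such that
\[
 \vartheta:=\frac{\alpha_0+\omega}{(1+\omega)\beta}<1 .
\]
Choose a unit vector $u$ with $h:=\langle A-m_0,u\rangle>0$, and suppose
$h<\rho/4$. On the line we must have $h=\ell_0$. In the plane we can
make $h$ as small as we wish. The slate is
\[
 A,\ -A,\ Z,\ -Z,\qquad\text{where } Z=A+2\omega hu .
\]
A voter at $x$ prefers $Z$ to $A$ exactly when
$\langle x-A,u\rangle>\omega h$. Thus $m_0$ lies on the $A$ side of this
bisector. Since $A+m_1=\alpha_0(A-m_0)$, the point $m_1$ lies on the
$-A$ side of the bisector of $-A$ and $-Z$. Their distances from these
two bisectors are
\begin{equation}
 h_0=(1+\omega)h,\qquad h_1=(\alpha_0+\omega)h .
 \label{eq:margins}
\end{equation}
For $x\in B_0$ we have
\[
 \norm{x+A}-\norm{x-A}
 =\frac{4a\langle x,e_1\rangle}{\norm{x+A}+\norm{x-A}}
 \ge\frac{4a\rho}{2a+2\rho}\ge\rho>2\norm{Z-A}.
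\]
So voters in $B_0$ rank both $A$ and $Z$ above both $-A$ and $-Z$. The
same calculation gives the reverse in $B_1$. On the line, the third
choice of these voters is the opposing main candidate.

\begin{proposition}[Alternation]
\label{prop:alternate}
There is $h_*\in(0,\rho/4)$, depending only on $\alpha_0$ and $\rho$,
with the following property. Let the rule be Plurality or, if $p=1$, any
positional rule with $s_1>s_2$. Let $0<\delta<1/2$. For all sufficiently
small $\sigma$, any slate as above with $\sigma\le h\le h_*$, and all
even $n$ and all $T$, the elections satisfy
\[
 w_t=(-1)^tA\quad\text{and}\quad
 D_t\ge(\tfrac12-\delta)^2(\ell_1-\ell_0-2\rho)^2
 \qquad(0\le t\le T)
\]
with probability at least $1-5T\exp(-n\min\{\kappa,\delta\}^2/2)$, where
\[
 \kappa=\frac{(s_1-s_2)(1-\vartheta)}{4\sqrt{2\pi V}}\,
          e^{-2h^2/\sigma^2}.
\]
With zero shocks, $A$ wins every round and $D_t\le M^2(1-\eta)^{2t}$.
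\end{proposition}

\begin{proof}
First take zero shocks and suppose that $A$ has won every earlier round.
The camp that began at $m_0$ still ranks $A$ first. Under Plurality, $A$
therefore has at least $n/2$ votes and wins again. On the line this camp
ranks $-A$ third, and all voters prefer $A$ to $Z$ and $-A$ to $-Z$.
Under a positional rule, $A$ thus has at least $(s_1+s_3)n/2$ points,
$-A$ has at most that many, and neither flank candidate outscores its
main candidate. Again $A$ wins. This proves the last claim. It also
shows that $w_0=A$ when there are shocks.

Now consider the imposed process in a round $t\ge1$, in the reflected
frame. Put $z_j=h_j/(\sigma\sqrt{v_{j,t}})$ and let $\Phi$ be the
standard normal distribution function. By Lemma~\ref{lem:gauss} and the
description of the ballots above, the expected scores per voter are as
follows, up to errors that are negligible uniformly in $t$ and $h$:
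\begin{align*}
 A&:\ \tfrac12\bigl[s_2+s_3+(s_1-s_2)\Phi(z_0)\bigr], &
 Z&:\ \tfrac12\bigl[s_2+s_4+(s_1-s_2)\Phi(-z_0)\bigr],\\
 -A&:\ \tfrac12\bigl[s_2+s_3+(s_1-s_2)\Phi(z_1)\bigr], &
 -Z&:\ \tfrac12\bigl[s_2+s_4+(s_1-s_2)\Phi(-z_1)\bigr].
\end{align*}
Since $z_0,z_1>0$, the values for $Z$ and $-Z$ are below the value for
$-A$. Equations \eqref{eq:ratio} and \eqref{eq:margins}, with
$h\ge\sigma$, give $z_1\le\vartheta z_0$ and
$1/\sqrt V\le z_0\le2h/\sigma$. Therefore
\[
 \tfrac12(s_1-s_2)\bigl[\Phi(z_0)-\Phi(z_1)\bigr]
 \ge\tfrac12(s_1-s_2)(1-\vartheta)z_0\frac{e^{-z_0^2/2}}{\sqrt{2\pi}}
 \ge2\kappa .
\]
The errors in the score differences are at most $e^{-c/\sigma^2}$, with
$c$ depending only on $\alpha_0$ and $\rho$. Choose $h_*<\rho/4$ with
$2h_*^2<c$. For small $\sigma$ the errors are then below $\kappa$. So
the expected lead of $A$ over each rival is at least $\kappa n$.

Each lead is a sum of $n$ independent variables in $[-1,1]$. By the
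inequality of \citet{Hoeffding1963}, such a sum falls at least $yn$
below its mean with probability at most $e^{-ny^2/2}$. Thus $A$ fails to
win with probability at most $3e^{-n\kappa^2/2}$. For small $\sigma$ we
also have $\lambda_t(B_j)\ge(1-\delta)/2$. The same inequality shows
that $B_j$ contains fewer than $(1/2-\delta)n$ voters with probability
at most $e^{-n\delta^2/2}$.

Take a union bound over $1\le t\le T$, and drive the actual process with
the same shocks. If none of these failures occurs, induction on $t$
shows that the two processes coincide. The balls are
$\ell_1-\ell_0-2\rho$ apart, so \eqref{eq:D} gives the bound on $D_t$.
\end{proof}

Taking $c=\min\{\kappa,\delta\}^2/5$ and $T=\lfloor e^{cn}\rfloor$ makes
the failure probability at most $e^{-cn}$ for large $n$.

\subsection{Small shocks can sustain nearly maximal disagreement}

\begin{theorem}[Polarization on a line]
\label{thm:line}
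For every $\epsilon>0$ there are an interval $\Omega$, a nonincreasing
Lipschitz response with values in $[\eta,1/2]$ for some $\eta>0$, four
platforms and two starting positions with the following property. Put
$n/2$ voters at each position, and use any positional rule with
$s_1>s_2$.
\begin{enumerate}
\item[(a)] With zero shocks, one candidate wins every round and
$D_t\le M^2(1-\eta)^{2t}$.
\item[(b)] For Gaussian shocks of any sufficiently small size
$\sigma>0$, there is $c>0$ such that the following holds for all large
even $n$. With probability at least $1-e^{-cn}$, two candidates
alternate and $D_t\ge(1-\epsilon)M^2/4$ for all $t\le e^{cn}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $p=1$, $\ell_1=1$ and $\ell_0=2\eta$. Then $g_0=\alpha_0=1/2$ for
every $\eta$. Fix small $\rho\le1/8$ and $\delta$. This fixes $h_*$,
which does not depend on $\eta$. For small $\eta$, conditions
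\eqref{eq:params} hold and $h=2\eta\le h_*$, so
Proposition~\ref{prop:alternate} applies. Its lower bound is
$(1/2-\delta)^2(1-2\eta-2\rho)^2$, while $M=1+\eta+2\rho$. The bound
exceeds $(1-\epsilon)M^2/4$ when $\rho$, $\delta$ and $\eta$ are small
enough.
\end{proof}

The duration cannot grow faster than exponentially in $n$. For fixed
$\sigma$, every update puts all voters in a given small ball with
probability at least $e^{-Cn}$. If we replace the rule by Score and keep
the slate, voters and shocks, Theorem~\ref{thm:upper} gives expected
disagreement $O(\sigma^2)$ after $O(\log(1/\sigma))$ rounds.

\subsection{The threshold for Plurality cannot be raised}

\begin{theorem}[Sharpness of the threshold]
\label{thm:sharp}
Let $\eta_{\min},\eta_{\max},L,R$ satisfy $Q>1$. There are a square
$\Omega$, a nonincreasing admissible response, four platforms and two
starting positions with the following property. Put $n/2$ voters at each
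position, and use Plurality.
\begin{enumerate}
\item[(a)] For Gaussian shocks of any sufficiently small size
$\sigma>0$, there is $c>0$ such that the following holds for all large
even $n$. The radius condition \eqref{eq:radius} holds for all
$t\le e^{cn}$, and with probability at least $1-e^{-cn}$ we have
$D_t\ge\eta^2R^2/5$ in all these rounds.
\item[(b)] For all large even $n$, there are bounded correlated shocks
satisfying \eqref{eq:shocks} with $\sigma_x^2=M^2/n$ such that, on every
sample path, $R_t\le R$ and $D_t\ge\eta^2R^2/5$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The condition $Q>1$ says that both $LR$ and $\eta_{\max}$ exceed
$\eta/(1-\eta)$. In particular, $\eta<1/2$. Take $p=2$ and let
$\ell_1\uparrow R$, $\ell_0/\ell_1\uparrow1-\eta$ and $\rho\downarrow0$,
subject to \eqref{eq:params} and $\ell_1+\rho\le R$. The largest value
and the Lipschitz constant of $g$ satisfy
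\[
 g_0\to\frac{\eta}{1-\eta}<\eta_{\max},\qquad
 \frac{g_0-\eta}{\ell_1-\ell_0-2\rho}\to\frac{\eta}{(1-\eta)R}<L .
\]
Also $\ell_1-\ell_0-2\rho\to\eta R$. We can therefore fix these
parameters and $\delta$ so that $g$ is admissible and the lower bound in
Proposition~\ref{prop:alternate} is at least $\eta^2R^2/5$. Then fix $u$
so that $0<h\le h_*$.

For (a), the proposition gives the bound on $D_t$. Every point of
$B_0\cup B_1$ is within $R$ of $A$. The left side of \eqref{eq:radius}
is thus at most $e^{-cn}+\lambda_t(\Omega\setminus(B_0\cup B_1))$. The
second term is negligible, so the sum is below $\sigma^2$ for small
$\sigma$ and large $n$.

For (b), put $b=(h_0+h_1)/2$, so that $h_1<b<h_0<\rho$. Choose
$\lfloor n/4\rfloor$ disjoint pairs of voters in each camp. In each
round take the next pair, in cyclic order, from the scheduled winner's
camp. Give its members the shocks $bu$ and $-bu$ in a uniformly random
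order, and give everyone else no shock. These shocks satisfy
\eqref{eq:shocks}, since $2b^2\le M^2$.

We argue by induction in the reflected frame. While the winners
alternate and the voters stay in the balls, \eqref{eq:affine} multiplies
each displacement from a camp center by $-\alpha_0$ or $-\alpha_1$.
Successive shocks to a voter are at least $\lfloor n/4\rfloor$ rounds
apart. All its shocks before the latest one therefore contribute $o(1)$
to its displacement as $n\to\infty$, uniformly in $t$. For large $n$,
every displacement has norm below $h_0$. So the voters stay in the
balls, and all $n/2$ voters in $B_0$ vote for $A$. The two voters just
shocked lie in $B_1$, with displacements $\pm bu+o(1)$. Since $b>h_1$,
one votes for $-Z$ and the other for $-A$. Every rival has fewer than
$n/2$ votes, so $A$ wins and the induction continues. The bounds on
$R_t$ and $D_t$ follow because each ball always contains half the
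voters.
\end{proof}

Part (b) meets the shock conditions and the almost-sure radius bound
used for \eqref{eq:source}. It also shows that the term $n\sigma_x^2$ in
Proposition~\ref{prop:fixed} cannot be replaced by $o(n)\sigma_x^2$.

For a fixed slate, our exponent $c$ is exponentially small in
$1/\sigma^2$, so the Gaussian examples use very large electorates. In
the plane we can avoid this by letting the flank platforms depend on
$\sigma$. With $h=\sigma$, the margin $\kappa$ is a constant.
Theorem~\ref{thm:sharp}(a) then has an exponent $c$ that does not depend
on $\sigma$.

\section{Conclusion}

On a fixed slate, the room for improvement in the winner-radius
condition depends on the voting rule. Score does not need the condition.
For Plurality, the condition $Q<1$ gives a bound that is uniform in the
number of voters, and no such bound exists when $Q>1$. Noiseless paths
do not reveal this threshold, because all of them reach consensus. In
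our Gaussian examples, two candidates who do not win turn the tails of
the shock distribution into a regular change of government.

The threshold is a worst-case statement about a class of responses. Our
examples use equal camps and attraction that weakens with distance, and
a particular response can still contract when $Q>1$. The increasing
linear response simulated by \citet{Mukherjee2026} does so. We have not
treated the boundary $Q=1$, the exact threshold for other positional
rules, or moving platforms.

\appendix
\section{Alternating policies without shocks}
\label{app:deterministic}
To control a voter over long times, we need to know that the map $H$ of
Section~\ref{sec:family} cannot trap it away from the two camps.

\begin{lemma}[Return to the camps]
\label{lem:return}
Let $x\in\Omega$, let $\epsilon>0$, and let $U$ be an open set containing
$m_0$ and $m_1$. There is a finite sequence of vectors $\zeta_t$ with
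$\sum_t\norm{\zeta_t}^2<\epsilon$ such that the recursion
$y_{t+1}=\proj\{H(y_t)+\zeta_t\}$ leads from $x$ into $U$.
\end{lemma}

\begin{proof}
We first study the segment $S=[-A,A]$. Write $\varphi(d)=dg(d)$. On $S$
we have
\[
 H(A-de_1)=A-\psi(d)e_1,\qquad \psi(d)=2a-d+\varphi(d).
\]
Since $g$ is nonincreasing and below one, $\psi$ is a strictly
decreasing map of $[0,2a]$ into itself. It exchanges $\ell_0$ and
$\ell_1$, and its only fixed point $d_*$ lies between them.

We claim that $\psi$ exchanges no other pair $r_0<r_1$. If
$r_0\le\ell_0+\rho$, then $r_1\ge\ell_1-\alpha_0\rho$. If
$r_1\ge\ell_1-\rho$, then $r_0\le\ell_0+\alpha_1\rho$. In either case
both points lie where $g$ is constant. Then
$r_0-\ell_0=\alpha_0\alpha_1(r_0-\ell_0)$, and the pair is
$(\ell_0,\ell_1)$.

Otherwise both points lie in $(\ell_0+\rho,\ell_1-\rho)$, where
$\varphi$ is a strictly concave quadratic. They satisfy
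\[
 \varphi(r_0)=\varphi(r_1)=r_0+r_1-2a ,
\]
so the vertex of the quadratic is $(r_0+r_1)/2$. Since
$\varphi(\ell_0+\rho)>\eta\ell_1>\varphi(\ell_1-\rho)$, the vertex lies
to the left of $(\ell_0+\ell_1)/2$. Hence
$\varphi(r_0)<\ell_0+\ell_1-2a=\eta\ell_1$. But $\varphi$ increases from
$\ell_0+\rho$ to the vertex, so $\varphi(r_0)>\eta\ell_1$. This
contradiction proves the claim.

The increasing map $\psi\circ\psi$ therefore has exactly the fixed
points $\ell_0<d_*<\ell_1$. Its slope at the outer two is
$\alpha_0\alpha_1<1$. This determines the sign of $\psi(\psi(d))-d$ on
each remaining interval, and shows that every orbit of $\psi\circ\psi$
other than $d_*$ converges to $\ell_0$ or $\ell_1$.

Finally, $S$ is convex and symmetric and contains $A$. Each application
of $H$ thus multiplies the distance to $S$ by at most $1-\eta$. Starting
from $x$, use $\zeta_t=0$ until this distance is very small. Use one
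small vector to land on $S$ at a point other than $A-d_*e_1$. Then use
$\zeta_t=0$ until the orbit enters $U$.
\end{proof}

\section{Proof of the Gaussian approximation}
\label{app:gauss}
We prove Lemma~\ref{lem:gauss} by a coupling for short times and a
comparison with an invariant law for long times.

\paragraph{Short times.}
Put $\tau=(1-\alpha_0)\rho/2$. Let $U_0=B_0$, let $U_1$ be the open ball
of radius $\rho-\tau$ about $m_1$, and let $U=U_0\cup U_1$. By
\eqref{eq:affine}, an update with a shock of norm at most $\tau$ maps
$U_j$ into $U_{1-j}$ without projection. Since $p\le2$, a larger shock
has probability at most $\chi=e^{-\tau^2/(2\sigma^2)}$.

Let $N=2\lceil\sigma^{-2}\rceil$. A chain started in $U$ agrees for $N$
steps with the affine recursion driven by the same shocks, except with
probability at most $N\chi$. Hence
\begin{equation}
 \tv{\lambda_t-\nu_t}\le N\chi\qquad(t\le N),
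 \label{eq:short}
\end{equation}
and this is negligible.

\paragraph{An invariant law is concentrated on the camps.}
Apply Lemma~\ref{lem:return} with $\epsilon=\tau^2/4$. By continuity,
each $x\in\Omega$ has a neighborhood whose points are all led into $U$
by a common nonempty open set of shock sequences, each with total
squared norm below $\tau^2/4$. When $2\pi\sigma^2\le1$, the Gaussian
density on this set is at least $e^{-\tau^2/(8\sigma^2)}$. Cover
$\Omega$ by finitely many such neighborhoods, and let $k$ be the largest
length of their sequences. After entering $U$, the chain stays there
until time $k$ with probability at least $1-k\chi$. So for small
$\sigma$,
\[
 \Pr(Y_k\in U\mid Y_0=x)\ge c'e^{-\tau^2/(8\sigma^2)}
 \qquad(x\in\Omega),
\]
where $k$ and $c'>0$ do not depend on $x$ or $\sigma$.

The chain \eqref{eq:chain} has a weakly continuous transition kernel on
a compact space, so it has an invariant law $\mu$. In the stationary
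chain, the events $\{Y_0\notin U,\,Y_k\in U\}$ and
$\{Y_0\in U,\,Y_k\notin U\}$ have the same probability. Therefore
\[
 \mu(\Omega\setminus U)\,c'e^{-\tau^2/(8\sigma^2)}\le k\chi .
\]
For small $\sigma$ this gives
$\mu(\Omega\setminus U)\le e^{-\tau^2/(4\sigma^2)}$, which is
negligible. Invariance also gives $\mu(U_{1-j})\ge(1-\chi)\mu(U_j)$ for
both $j$. So $\mu(U_j)-1/2$ is negligible.

\paragraph{The invariant law is nearly a Gaussian mixture.}
Run the stationary chain for $N$ steps. Except with probability
$\mu(\Omega\setminus U)+N\chi$, it starts in $U$ and agrees with the
affine recursion. From a point $m_j+z\in U_j$, that recursion ends with
a Gaussian law of mean $m_j+(\alpha_0\alpha_1)^{N/2}z$ and covariance
$\sigma^2v_{j,N}I$. This law is within $\alpha_0^{N/2}\rho/\sigma$ in
total variation of the Gaussian law with mean $m_j$ and the same
covariance. All these errors are negligible, so $\tv{\mu-\nu_N}$ is
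negligible.

\paragraph{Long times.}
Let $t\ge N$. A Markov kernel does not increase total variation
distance, so $\tv{\lambda_t-\mu}\le\tv{\lambda_N-\mu}$. Hence
\[
 \tv{\lambda_t-\nu_t}\le
 \tv{\lambda_N-\nu_N}+2\tv{\mu-\nu_N}+\tv{\nu_N-\nu_t}.
\]
The first two terms are negligible by \eqref{eq:short} and the previous
step. For the third, the product formula for the variance increments
gives $0\le v_{j,t}-v_{j,N}\le\alpha_0^{N-1}/(1-\alpha_0)$. For
$v,v'\ge1$ and $p\le2$, Gaussian laws with the same mean and covariances
$\sigma^2vI$ and $\sigma^2v'I$ are within an absolute constant times
$|v-v'|$ in total variation. The third term is therefore negligible,
uniformly in $t$. \qed

\end{document}
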